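\documentclass[journal]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Fw}{Out}
\DeclareMathOperator{\Bw}{In}
\DeclareMathOperator{\cl}{cl}

\begin{document}
\title{K-Step Opacity in Discrete Event Systems: Verification for All Secrets and in Reduced Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system is K-step opaque if a passive intruder can never be certain that, at a particular moment at most K observable steps ago, the system was in a secret state. For one choice of secret and non-secret states, Balun and Masopust decide this property in time $O((n+m)2^n)$ and space $O(n2^n)$, where $n$ is the number of states and $m$ is the number of transitions of the projected automaton. We strengthen their theorem in two directions.
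First, for any given K, the same time and space $O(2^n)$ suffice to compute a table that decides K-step opacity for all $3^n$ choices of secret and non-secret states. A table covering also all values of K takes time $O(m2^n+n2^{3n/2})$.
Second, for every integer $h$ with $\log_2 n\le h\le\sqrt n$, the table for a given K can be output in time $m^{O(1)}2^{n+O(h^2)}$ with working space $O(2^{n-h})$. Thus, if $m=2^{o(n)}$, the space can be reduced by a superpolynomial factor while the time remains $2^{n+o(n)}$. All algorithms are deterministic, and no bound depends on K.
\end{abstract}
\begin{IEEEkeywords}
Discrete event systems, K-step opacity, Delayed state estimates, Time-space tradeoff
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{O}{pacity} formalizes the requirement that the observable behavior of a system does not give away its secret. The adversary, called an intruder, has a model of the system and sees some of its events. The secret is safe if every observation of a secret behavior has a non-secret explanation. Surveys are given by Jacob et al.~\cite{Jacob} and Yin~\cite{YinSurvey}.

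We consider finite automata whose secret is a set of states. Since later observations may help the intruder to identify an earlier state, Saboori and Hadjicostis~\cite{SH07,SH12} required a visit to a secret state to stay hidden for K further observable steps. This is K-step opacity. Its extreme cases $K=0$ and $K=\infty$ are current-state opacity and infinite-step opacity.

Yin and Lafortune~\cite{YL17} showed that the intruder's estimate of an earlier state is the intersection of a state of the observer with a state of the observer of the reversed system. For a system with $n$ states, their two-way observer examines up to $4^n$ such pairs; see Wintenberg et al.~\cite{Win} for related methods. Balun and Masopust~\cite{BM21,BM23} avoided the pairs by building the secret into a product automaton. They obtained time $O((n+m)2^n)$ and space $O(n2^n)$ for every K, where $m$ is the number of transitions of the projected automaton. Balun et al.~\cite{BMO} later proved that the Strong Exponential Time Hypothesis excludes time $2^{n/c}$, up to polynomial factors, for every $c>2$.

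The algorithm of Balun and Masopust has two limitations. The first is that it handles one secret. A designer who asks which sets of states can be kept secret has to repeat it for each candidate or return to the two-way observer. In the worst case, either way costs at least $4^n$ steps.

The second limitation is memory, since the algorithm stores up to $2^n$ sets of states. The classical ways of saving memory are slow here. Savitch's method~\cite{Savitch} gives polynomial space, but its time bound is $2^{O(n^2)}$. Barnes et al.~\cite{BBRS} search a graph with $N$ vertices in space $N/2^{\Theta(\sqrt{\log N})}$ and in polynomial time; see Chmel et al.~\cite{Chmel} for a recent catalytic version. However, the search of Barnes et al.\ passes over the whole graph for each level that it stores, and therefore needs time $4^{n-o(n)}$ or more on an observer of depth $2^{n-o(n)}$.

In this paper, we address both limitations. For a given K, we decide K-step opacity for all $3^n$ choices of disjoint sets of secret and non-secret states in total time $O((n+m)2^n)$ and space $O(2^n)$ (Theorems~\ref{thm:correct} and~\ref{thm:fast}). For all these choices and all K together, we need time $O(m2^n+n2^{3n/2})$ (Theorem~\ref{thm:allK}). We then show that, for a given K and $\log_2 n\le h\le\sqrt n$, the answers for all secrets can be produced in time $m^{O(1)}2^{n+O(h^2)}$ and working space $O(2^{n-h})$ (Theorem~\ref{thm:space}). For $m=2^{o(n)}$, this gives, for instance, time $2^{n+o(n)}$ with space $O(2^{n-\sqrt n/\log n})$. We know of no published algorithm that combines time $2^{n+o(n)}$ with space $2^n/n^{\omega(1)}$, even for one secret and $K=0$. We do not lower the base $2$ in the time bound for one secret.

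\section{Preliminaries}
We follow the notation of~\cite{BM21}. Let $\mathbb N_\infty=\mathbb N\cup\{\infty\}$, where $0\in\mathbb N$. Logarithms are binary, and $\eps$ is the empty string.

A {\em discrete-event system\/} (DES) is a nondeterministic automaton $G=(Q,\Sigma,\delta,I)$ with states $Q=\{1,\ldots,n\}$, initial states $I$, and transition function $\delta\colon Q\times\Sigma\to2^Q$, whose alphabet is split into observable events $\Sigma_o$ and unobservable events $\Sigma_{uo}$. Transition functions are extended to sets of states, strings, and sets of strings as usual, and $L(G)=\{s\mid\delta(I,s)\ne\emptyset\}$. The {\em projection\/} $P\colon\Sigma^*\to\Sigma_o^*$ deletes the unobservable events.

The {\em projected automaton\/} $P(G)$ has the states $Q$, the transition function $\gamma(q,a)=\delta(q,P^{-1}(a))$ for $a\in\Sigma_o$, and the initial states $X_0=\delta(I,\Sigma_{uo}^*)$. Its reverse has the transition function $\bar\gamma(q,a)=\{p\mid q\in\gamma(p,a)\}$. We write $m$ for the number of transitions of $P(G)$. To exclude trivialities, we assume that $n\ge2$, that $m\ge1$, and that every observable event labels a transition.

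We use a random-access machine with words of $\Theta(n+\log m)$ bits, so that a set of states is a unit-cost object, as it is in the analysis of~\cite{BM21}. Space is measured in words of working memory. The automaton $P(G)$ is computed beforehand in polynomial time and is given as a read-only list of transitions grouped by events. Output may be written to a write-only stream.

Let $f$ be an integer array indexed by the subsets of an $r$-element set. Its {\em superset sums\/} $\sum_{Z\supseteq W}f(Z)$, for all $W$, can be computed in place in time $O(r2^r)$: for each element $i$ in turn, add $f(W\cup\{i\})$ to $f(W)$ for all $W\not\ni i$. This is Yates's method; see~\cite{BHKK07}. Subtracting instead of adding inverts the transform. {\em Subset sums\/} are computed symmetrically, and so are unions over subsets if the entries are sets of states.

\section{K-Step Opacity and its Verification for All Secrets}\label{sec:all}
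We use the definition of Balun and Masopust~\cite{BM21}, which allows states that are neither secret nor non-secret.

\begin{defn}
Let $K\in\mathbb N_\infty$, and let $Q_S,Q_{NS}\subseteq Q$ be disjoint. The DES $G$ is {\em K-step opaque (K-SO)} w.r.t.\ $Q_S$, $Q_{NS}$, and $P$ if, whenever $\delta(\delta(I,s)\cap Q_S,t)\ne\emptyset$ and $|P(t)|\le K$, there are strings $s'$ and $t'$ with $P(s')=P(s)$, $P(t')=P(t)$, and $\delta(\delta(I,s')\cap Q_{NS},t')\ne\emptyset$.
\end{defn}

Consider the two families
\begin{align*}
 \X&=\{\gamma(X_0,u)\mid u\in\Sigma_o^*\},\\
 \Y_K&=\{\bar\gamma(Q,w)\mid w\in\Sigma_o^*,\ |w|\le K\}.
\end{align*}
The first consists of the states of the observer, and the second of the states of the reversed observer at depth at most K. Since $\Y_K=\Y_\infty$ for $K\ge2^n$, we may assume that K fits into a word. For $T\subseteq Q$, we define
\begin{equation}\label{eq:rho}
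 \rho_K(T)=\bigcup_{\substack{X\in\X,\ Y\in\Y_K\\ X\cap Y\cap T=\emptyset}}(X\cap Y).
\end{equation}
Informally, $\rho_K(T)$ consists of the states that the non-secret states $T$ fail to hide for K steps.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{K-step opacity for all secrets}\label{alg1}
\KwIn{The automaton $P(G)$ and $K\in\mathbb N_\infty$.}
\KwOut{The sets $\rho_K(T)$ for all $T\subseteq Q$.}
Compute $\X$ and $\Y_K$ by breadth-first search (BFS)\;
For all $W\subseteq Q$, set $x(W):=|\{X\in\X\mid W\subseteq X\}|$ and $y(W):=|\{Y\in\Y_K\mid W\subseteq Y\}|$\;
Compute the array $c$ whose superset sums are the products $x(W)y(W)$\;
For all $A\subseteq Q$, set $U(A):=\bigcup\{E\subseteq A\mid c(E)>0\}$\;
\Return the table $T\mapsto U(Q\setminus T)$\;
\end{algorithm}

Algorithm~\ref{alg1} computes the table $\rho_K$. It finds all the intersections $X\cap Y$ of Yin and Lafortune~\cite{YL17} without enumerating the pairs. Instead, lines~2 and~3 count the pairs with each intersection. Up to complementation, this is the covering product of Bj\"orklund et al.~\cite{BHKK07}.

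As an example, let $Q=I=\{1,2,3\}$, with one event $a$, which is observable, and with the transitions $(1,a,2)$ and $(2,a,3)$. Then $\X=\{Q,\{2,3\},\{3\},\emptyset\}$ and $\Y_1=\{Q,\{1,2\}\}$. The nonempty sets $E$ with $c(E)>0$ are $Q$, $\{1,2\}$, $\{2,3\}$, $\{2\}$, and $\{3\}$. Hence $\rho_1(\{2\})=\{3\}$ and $\rho_1(\{3\})=\{1,2\}$. The system is therefore one-step opaque for $Q_S=\{1\}$ and $Q_{NS}=\{2\}$, but not for $Q_S=\{1\}$ and $Q_{NS}=\{3\}$.

We first show that one lookup in the table decides opacity.

\begin{thm}\label{thm:correct}
Algorithm~\ref{alg1} returns $\rho_K$. The DES $G$ is K-SO w.r.t.\ $Q_S$, $Q_{NS}$, and $P$ if and only if $Q_S\cap\rho_K(Q_{NS})=\emptyset$.
\end{thm}
\begin{proof}
The product $x(W)y(W)$ counts the pairs $(X,Y)\in\X\times\Y_K$ with $W\subseteq X\cap Y$. Since an array is determined by its superset sums, $c(E)$ is the number of pairs with $X\cap Y=E$. Thus $U(Q\setminus T)=\rho_K(T)$.

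For $u,w\in\Sigma_o^*$, let $X=\gamma(X_0,u)$ and $Y=\bar\gamma(Q,w^R)$, where $w^R$ is the reversal of $w$. By induction on the lengths of the strings, $X=\delta(I,P^{-1}(u))$ and $Y=\{q\mid\delta(q,P^{-1}(w))\ne\emptyset\}$. Therefore, a set $A\subseteq Q$ meets $X\cap Y$ if and only if there are $s\in P^{-1}(u)$ and $t\in P^{-1}(w)$ with $\delta(\delta(I,s)\cap A,t)\ne\emptyset$. Applying this to $A=Q_S$ and to $A=Q_{NS}$, we see that K-SO fails exactly if some set $X\cap Y$ with $X\in\X$ and $Y\in\Y_K$ meets $Q_S$ and avoids $Q_{NS}$. By~\eqref{eq:rho}, this means that $Q_S$ meets $\rho_K(Q_{NS})$.
\end{proof}

The whole table is obtained within the bounds that~\cite{BM21} gives for a single secret.

\begin{thm}\label{thm:fast}
For every $K\in\mathbb N_\infty$, Algorithm~\ref{alg1} runs in time $O((n+m)2^n)$ and space $O(2^n)$.
\end{thm}
\begin{proof}
One pass over the list of transitions enumerates the successors of a set under all events, for either $\gamma$ or $\bar\gamma$. Line~1 thus takes time $O(m2^n)$, and it stores only the visited sets, their depths, and a queue. Lines~2--4 apply Yates's method four times to arrays of length $2^n$. All integers involved have $O(n)$ bits.
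\end{proof}

The table $\rho_K$ concerns one value of K. To cover all values, let $\kappa(q,T)$ be the least $K\in\mathbb N$ with $q\in\rho_K(T)$, undefined if there is none. By Theorem~\ref{thm:correct}, $G$ fails to be K-SO if and only if $\kappa(q,Q_{NS})$ is defined and at most K for some $q\in Q_S$. We compute $\kappa$ by cutting a sorted list into blocks, a technique known from min-max convolutions~\cite{Kosaraju,Stoian}.

\begin{thm}\label{thm:allK}
The values $\kappa(q,T)$, for all $q\in Q$ and $T\subseteq Q$, can be computed in time $O(m2^n+n2^{3n/2})$ and space $O(n2^n)$.
\end{thm}
\begin{proof}
In time $O(m2^n)$, we compute $\X$ and list $\Y_\infty$ in BFS order as $Y_1=Q,Y_2,\ldots,Y_r$, with depths $d_1\le\cdots\le d_r$. Let $\rho^{(j)}$ be defined by~\eqref{eq:rho} with $\{Y_1,\ldots,Y_j\}$ in place of $\Y_K$. Then $\kappa(q,T)=d_j$ for the least $j$ with $q\in\rho^{(j)}(T)$. Since $\rho_0(A)$ is the union of all $X\in\X$ that avoid $A$, we have $\rho^{(0)}(T)=\emptyset$ and
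\begin{equation}\label{eq:replay}
 \rho^{(j)}(T)=\rho^{(j-1)}(T)\cup\bigl(Y_j\cap\rho_0(T\cap Y_j)\bigr).
\end{equation}

We store $\rho_0$ and cut the list into $O(2^{n/2})$ consecutive blocks of length $O(2^{n/2})$. For the last index $j$ of each block in turn, we compute $\rho^{(j)}$ by lines~2--5 of Algorithm~\ref{alg1}, which work for arbitrary families. This costs $O(n2^{3n/2})$ in total.

If the entry for $T$ differs from the entry at the end of the preceding block, we go through the block by~\eqref{eq:replay}, in constant time per index, and record $d_j$ for the states that enter at index $j$. An entry grows at most $n$ times. Hence each $T$ requires at most $n$ such passes and $O(n^2)$ time for recording, which again totals $O(n2^{3n/2})$. Besides $\kappa$, we keep a constant number of arrays of length $2^n$.
\end{proof}

\section{Verification in Reduced Space}\label{sec:space}
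We now compute $\rho_K$ without storing any array of length $2^n$. This requires a replacement for the two observers and a way to do the counting in parts. For the former, we need an auxiliary result on graphs, whose proof is deferred to the appendices.

Let $H$ be a directed graph with vertices $1,\ldots,N$, some of which are {\em sources}. We say that $H$ has {\em scan cost\/} $\tau\ge\log N$ if, given a vertex, we can test whether it is a source and enumerate its successors and its predecessors, possibly with repetitions, in time $\tau$ and with $O(1)$ words.

\begin{lem}\label{lem:search}
Let $H$ have $N$ vertices and scan cost $\tau$, let $L\in\mathbb N_\infty$, and let $\lambda$ be a power of two with $2\le\lambda\le N$. After preprocessing in time $N\tau^{O(1)}\lambda^{O(\log\lambda)}$, we can decide in time $\tau^{O(1)}\lambda^{O(\log\lambda)}$ whether a given vertex is reachable from a source by a path of length at most $L$. The preprocessing and the queries use space $O(N/\lambda+\lambda^{O(1)})$.
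\end{lem}

\subsection{Replacing the Observers by Graphs of Small Scan Cost}
A state of an observer may have exponentially many predecessors, and so Lemma~\ref{lem:search} is of no use for the observer itself. As in antichain algorithms~\cite{DDHR}, we allow sets of states to be enlarged. We then permit an event to be applied only to the largest set with a given successor, which makes the step invertible.

Let $\eta\in\{\gamma,\bar\gamma\}$ and $Z_0\subseteq Q$. For $a\in\Sigma_o$ and $Z\subseteq Q$, let
\[
 \cl_a(Z)=\{r\in Q\mid\eta(r,a)\subseteq\eta(Z,a)\}.
\]
Then $Z\subseteq\cl_a(Z)$ and $\eta(\cl_a(Z),a)=\eta(Z,a)$, and hence $\cl_a(\cl_a(Z))=\cl_a(Z)$.

The graph $H(\eta,Z_0)$ has the vertices $(q,Z,i)$ with $q\in Q$, $Z\subseteq Q$, and $0\le i\le n$. Its sources are the vertices $(q,Z_0,0)$ with $q\in Z_0$. It has two types of edges:
\begin{enumerate}
\item from $(q,Z,i-1)$ to $(q,Z,i)$ and to $(q,Z\cup\{i\},i)$, for $1\le i\le n$;
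\item from $(p,Z,n)$ to $(q,\eta(Z,a),0)$, whenever $q\in\eta(p,a)$ and $Z=\cl_a(Z)$.
\end{enumerate}

\begin{lem}\label{lem:graph}
The graph $H(\eta,Z_0)$ has $n(n+1)2^n$ vertices and scan cost $O(n+m^2)$. For $K\in\mathbb N_\infty$, a path of length at most $(n+1)K+n$ leads from a source to $(q,Z,n)$ if and only if $q\in\eta(Z_0,w)\subseteq Z$ for some $w\in\Sigma_o^*$ with $|w|\le K$.
\end{lem}
\begin{proof}
A vertex has at most two incoming and two outgoing edges of type~1. Each transition gives at most one outgoing edge of type~2, which is found in time $O(m)$. An edge of type~2 that enters $(q,Z,0)$ by the transition $(p,a,q)$ must start in $(p,Z',n)$ with $Z'=\{r\mid\eta(r,a)\subseteq Z\}$, and it exists exactly if $\eta(Z',a)=Z$. This is also checked in time $O(m)$, which proves the bound on the scan cost.

A path from a source to $(q,Z,n)$ with $j$ edges of type~2 has length $(n+1)j+n$. We show by induction on $j$ that such a path exists if and only if $q\in\eta(Z_0,w)\subseteq Z$ for some $w$ of length $j$. Edges of type~1 lead from $(q,Z',0)$ to $(q,Z,n)$ exactly if $Z'\subseteq Z$, which settles the case $j=0$.

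Consider a path with $j+1$ edges of type~2, the last of which goes from $(p,Z',n)$ to $(q,\eta(Z',a),0)$. By induction, $p\in\eta(Z_0,w)\subseteq Z'$ for some $w$ of length $j$, and hence $q\in\eta(Z_0,wa)\subseteq\eta(Z',a)\subseteq Z$.

Conversely, let $q\in\eta(Z_0,wa)\subseteq Z$ with $|w|=j$. Choose $p\in\eta(Z_0,w)$ with $q\in\eta(p,a)$, and let $Z'=\cl_a(\eta(Z_0,w))$. By induction, $(p,Z',n)$ is reached with $j$ edges of type~2. One more such edge leads to $(q,\eta(Z_0,wa),0)$, and edges of type~1 lead on to $(q,Z,n)$.
\end{proof}

\subsection{Computing the Table in Parts}
For a given K and a state $q$, we define
\begin{align*}
 \X^q&=\{Z\subseteq Q\mid q\in X\subseteq Z\text{ for some }X\in\X\},\\
 \Y^q&=\{Z\subseteq Q\mid q\in Y\subseteq Z\text{ for some }Y\in\Y_K\}.
\end{align*}
By Lemma~\ref{lem:graph}, membership in $\X^q$ is a query of Lemma~\ref{lem:search} for $H(\gamma,X_0)$ with $L=\infty$. Membership in $\Y^q$ is a query for $H(\bar\gamma,Q)$ with $L=(n+1)K+n$. Let $x_q(W)$ and $y_q(W)$ be the numbers of supersets of $W$ in $\X^q$ and in $\Y^q$, respectively.

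Algorithm~\ref{alg2} splits $Q$ into $Q_1=\{1,\ldots,h\}$ and $Q_2=Q\setminus Q_1$, and keeps only arrays indexed by subsets of $Q_2$. Splitting the ground set to save space in such transforms is due to Bj\"orklund et al.~\cite{BHKK11}.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{All secrets in reduced space}\label{alg2}
\KwIn{The automaton $P(G)$, $K\in\mathbb N_\infty$, and an integer $h$ with $\log n\le h\le\sqrt n$.}
\KwOut{A stream of all pairs $(T,\rho_K(T))$.}
Preprocess $H(\gamma,X_0)$ and $H(\bar\gamma,Q)$ by Lemma~\ref{lem:search} with $\lambda=2^{3h}$\;
\For{every $T_1\subseteq Q_1$}{
 Set $R(T_2):=\emptyset$ for all $T_2\subseteq Q_2$\;
 \For{every $q\in Q$}{
  Set $f(W_2):=0$ for all $W_2\subseteq Q_2$\;
  \For{every $W_1\subseteq T_1$}{
   For all $W=W_1\cup W_2$ with $W_2\subseteq Q_2$, add $(-1)^{|W|}x_q(W)y_q(W)$ to $f(W_2)$\label{line:add}\;
  }
  Replace $f$ by its subset sums\label{line:sum}\;
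  Add $q$ to $R(T_2)$ whenever $f(T_2)>0$\;
 }
 Output $(T_1\cup T_2,R(T_2))$ for all $T_2\subseteq Q_2$\;
}
\end{algorithm}

\begin{thm}\label{thm:space}
For every $K\in\mathbb N_\infty$ and every integer $h$ with $\log n\le h\le\sqrt n$, Algorithm~\ref{alg2} outputs the table $\rho_K$ in time $m^{O(1)}2^{n+O(h^2)}$ and working space $O(2^{n-h})$. In particular, K-SO w.r.t.\ any given $Q_S$, $Q_{NS}$, and $P$ is decidable within these bounds. The hidden constants are absolute.
\end{thm}
\begin{proof}
By~\eqref{eq:rho}, $q\in\rho_K(T)$ if and only if some pair $(Z,Z')\in\X^q\times\Y^q$ satisfies $Z\cap Z'\cap T=\emptyset$. Indeed, a pair $(X,Y)$ that contributes $q$ to~\eqref{eq:rho} is such a pair, and every such pair contains, componentwise, a pair that contributes $q$. The number of these pairs is
\begin{equation}\label{eq:ie}
 \sum_{W\subseteq T}(-1)^{|W|}x_q(W)y_q(W),
\end{equation}
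because $(Z,Z')$ contributes $\sum_{W\subseteq Z\cap Z'\cap T}(-1)^{|W|}$, which is one if the intersection is empty and zero otherwise. After line~\ref{line:sum}, $f(T_2)$ equals~\eqref{eq:ie} for $T=T_1\cup T_2$. The output is therefore correct. To decide one instance, we apply Theorem~\ref{thm:correct} to the entry $T=Q_{NS}$ and discard the others.

Both graphs have $N=n(n+1)2^n$ vertices. We have $\lambda\le N$, since $3h\le3\sqrt n\le n+9/4$ and $n(n+1)\ge6$. As $n\le2^h$, Lemmas~\ref{lem:search} and~\ref{lem:graph} show that line~1 takes time $m^{O(1)}2^{n+O(h^2)}$ and that a membership query takes time $m^{O(1)}2^{O(h^2)}$. Their space is $O(2^{n-h})$, because $N/\lambda\le2^{n-h+1}$ and $\lambda^{O(1)}=2^{O(\sqrt n)}$.

To execute line~\ref{line:add}, we count, for each $Z_2\subseteq Q_2$, the sets $Z_1$ with $W_1\subseteq Z_1\subseteq Q_1$ and $Z_1\cup Z_2\in\X^q$. The superset sums of this array are the numbers $x_q(W_1\cup W_2)$, and $y_q$ is treated alike. This takes at most $2^{n+1}$ queries, $O(n2^n)$ further operations, and $O(2^{n-h})$ words, since all integers have $O(n)$ bits. The line is executed $n3^h=2^{O(h)}$ times, and its cost dominates that of the other lines in the loops.
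\end{proof}

Taking $h=\lceil\sqrt n/\log n\rceil$, or $h=\lceil c\sqrt n\rceil$ for a small constant $c$, both of which are admissible for large $n$, we obtain the following.

\begin{cor}
For systems with $m=2^{o(n)}$ and any $K\in\mathbb N_\infty$, K-SO is decidable in time $2^{n+o(n)}$ and space $O(2^{n-\sqrt n/\log n})$. For these systems and every $\epsilon>0$, there is $c>0$ such that K-SO is decidable in time $O(2^{(1+\epsilon)n})$ and space $O(2^{n-c\sqrt n})$. \qed
\end{cor}

\section{Conclusions}
The time bound of Balun and Masopust for one secret suffices to verify K-step opacity for all secrets. The same task can be solved in space $O(2^{n-h})$, for $\log n\le h\le\sqrt n$, if the time is multiplied by $m^{O(1)}2^{O(h^2)}$. This factor is not polynomial, and we do not know whether a superpolynomial saving of space is possible with a polynomial slowdown. We also leave open whether the table for all secrets and all K can be computed in time $m^{O(1)}2^{n+o(n)}$.

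\appendices

\section{Summarizing a Reachable Set}\label{appA}
We show that a set of reachable vertices can be recovered, one vertex at a time, from the graph and a short list of vertices. The greedy choice of the list resembles the fingerprints of Kleitman and Winston~\cite{KW}. Discarding the ancestors and descendants of selected vertices is familiar from parallel reachability algorithms~\cite{Fineman}.

\begin{lem}\label{lem:summary}
Let $H$ have $N$ vertices and scan cost $\tau$, let $D$ be the set of vertices reachable from the sources, and let $\sigma=2^J$ with an integer $J\ge1$. There is a {\em summary} of $O(N/\sigma)$ words with which membership in $D$ is decidable in time $g=\tau^5\sigma^{O(J)}$. Given any membership test for $D$ that runs in time $\theta$, the summary can be constructed in time $O(JN(\theta+g))$. Apart from the summary and the given test, both procedures use $O(J\sigma^2)$ words.
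\end{lem}
\begin{proof}
The {\em status\/} of a vertex says whether it belongs to $D$. For a set $R$ of vertices and $v\in R$, let $\Fw_j(v,R)$ be the set of vertices reachable from $v$ by a path of length at most $2^j$ inside $R$. Define $\Bw_j(v,R)$ in the same way with the edges reversed. We call these sets {\em balls}.

{\em The summary.} Let $R_0$ be the set of all vertices. Stage $j$, for $j=0,\ldots,J$, defines sets $R_j\supseteq R_j'\supseteq R_{j+1}$. The {\em cone\/} of $v\in R_j$ is
\[
 C_j(v)=\begin{cases}\Fw_j(v,R_j)&\text{if }v\in D,\\ \Bw_j(v,R_j)&\text{if }v\notin D.\end{cases}
\]
Since $D$ is closed under successors, all vertices of $C_j(v)$ have the status of $v$.

We go through $R_j$ in increasing order and make $v$ a {\em center\/} if at least $\sigma$ vertices of $C_j(v)$ lie in no cone of an earlier center of this stage. Let $R_j'$ be $R_j$ without the cones of the centers. Then
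\begin{equation}\label{eq:small}
 |C_j(v)\cap R_j'|<\sigma\quad\text{for all }v\in R_j.
\end{equation}
Let $R_{j+1}$ consist of those $v\in R_j'$ for which both $\Fw_j(v,R_j')$ and $\Bw_j(v,R_j')$ have fewer than $\sigma$ vertices.

The summary is a balanced search tree of all centers, each with its stage and status. Every center removes at least $\sigma$ vertices not removed before, and so all stages together have at most $N/\sigma$ centers.

{\em Recognizing removed vertices.} Two tests detect the removal of a vertex in stage $j$ and give its status.

The {\em cover test\/} for $v\in R_j$ looks for a center of stage $j$ in $\Bw_j(v,R_j)\cap D$ or in $\Fw_j(v,R_j)\setminus D$, using the stored statuses. Such a center exists exactly if $v\notin R_j'$, and then $v$ has the status of that center.

The {\em size test\/} for $v\in R_j'$ examines its two balls inside $R_j'$. If $|\Fw_j(v,R_j')|\ge\sigma$, then $v\notin D$, since otherwise this ball would be contained in $C_j(v)\cap R_j'$, contrary to~\eqref{eq:small}. Symmetrically, if $|\Bw_j(v,R_j')|\ge\sigma$, then $v\in D$. In the remaining case, $v\in R_{j+1}$.

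{\em The cost of the tests.} To {\em classify\/} a vertex for $R_j$ means to decide whether it is in $R_j$ and, if it is not, to find its status.

In stage $0$, a ball consists of a vertex and its successors or its predecessors. As $\log N\le\tau$, a cover test takes time $O(\tau^2)$ and $O(1)$ words. A size test runs the cover test on each neighbor and keeps at most $\sigma$ distinct vertices. It takes time $O(\sigma\tau^3)$ and $O(\sigma)$ words. A vertex of $R_1$ has fewer than $\sigma$ successors and fewer than $\sigma$ predecessors in $R_1$. We can list them in time $t_1=O(\sigma\tau^4)$, and we choose $t_1\ge\tau$ to bound also the time of classification for $R_1$.

Let $j\ge1$, and suppose that classification for $R_j$ takes time at most $t_j\ge t_1$. By the definition of $R_j$, balls of radius $2^{j-1}$ inside $R_j$ have fewer than $\sigma$ vertices. Splitting paths in the middle shows that balls of radius $2^j$ inside $R_j$, and hence also inside $R_j'$, have fewer than $\sigma^2$ vertices.

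We compute a ball inside $R_j$ by BFS: for each vertex found, we list its neighbors in $R_1$ and classify them for $R_j$. A cover test thus takes time $O(\sigma^3t_j)$. A ball inside $R_j'$ is computed in the same way, with an additional cover test for each neighbor in $R_j$. Hence we may take $t_{j+1}=O(\sigma^6t_j)$, which gives $t_{J+1}=\tau^4\sigma^{O(J)}$. The recursion has depth $O(J)$, and each call keeps $O(\sigma^2)$ words.

{\em Deciding membership.} We classify $v$ for $R=R_{J+1}$, and we are done unless $v\in R$. In that case, the set $A=\Bw_J(v,R)$ has fewer than $\sigma=2^J$ vertices. It contains every vertex from which $v$ is reachable inside $R$, because a shortest path of length greater than $2^J$ would put more than $\sigma$ vertices into $A$.

We claim that $v\in D$ if and only if $A$ contains a source or a vertex with a predecessor in $D\setminus R$. The condition is clearly sufficient. For the converse, take a path from a source to $v$. Either it lies inside $R$, and then its source is in $A$, or its last vertex outside $R$ belongs to $D$ and is followed by a vertex of $A$.

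A backward search computes $A$ and checks the condition with $O(\sigma\tau)$ classifications. This proves the bound $g$.

{\em Constructing the summary.} When stage $j$ begins, classification for $R_j$ is available, since it uses only the centers of earlier stages. For each $v\in R_j$, we obtain its status from the given test and enumerate its cone, by a scan if $j=0$ and by BFS otherwise. We apply the cover test, with the centers chosen so far, to the vertices of the cone, and stop if $\sigma$ distinct uncovered vertices are found. This takes time $O(\theta+g)$ per vertex and stage, within the same working space.
\end{proof}

\section{Searching with a Summary}\label{appB}
Lemma~\ref{lem:summary} needs a membership test to build a summary. We obtain this test from the summary of an earlier phase of BFS, and we show that $O(\lambda)$ phases suffice. The idea of storing only small levels of BFS comes from Barnes et al.~\cite{BBRS}.

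\begin{proof}[Proof of Lemma~\ref{lem:search}]
We replace $L$ by $\min\{L,N\}$. Let $d(v)$ be the distance of $v$ from the sources, $F_t=\{v\mid d(v)=t\}$, and $B_t=\{v\mid d(v)\le t\}$. Level $t$ is {\em small\/} if $|F_t|\le N/\lambda$, and {\em large\/} otherwise. Fewer than $\lambda$ levels are large.

Given $t$, let $b$ be the greatest number in $\{0,\ldots,t\}$ such that $b=0$ or level $b$ is small. Then $t-b<\lambda$. The graph $H_t$ has the vertices $(v,i)$, where $v$ is a vertex of $H$ and $b\le i\le t$. Its sources are the vertices $(v,b)$ with $v\in F_0$. Its edges go
\begin{enumerate}
\item from $(u,b)$ to $(v,b)$ if $(u,v)$ is an edge of $H$ and $u\notin F_b$;
\item from $(u,i)$ to $(v,i+1)$, for $b\le i<t$, if $u=v$ or $(u,v)$ is an edge of $H$.
\end{enumerate}

The vertex $(v,i)$ is reachable in $H_t$ if and only if $v\in B_i$. For $i=b$, an edge of the first type that starts in $B_b$ starts at distance less than $b$, and hence ends in $B_b$. Conversely, a shortest path to a vertex of $B_b$ uses no edge that starts in $F_b$. For $i>b$, the claim follows by induction on $i$.

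A {\em snapshot\/} for $t$ consists of $t$, $b$, a search tree for $F_b$ if $b>0$, and a summary of $H_t$ with $\sigma=\lambda^2$. If $b=0$, membership in $F_b$ is the source test of $H$. The graph $H_t$ has at most $\lambda N$ vertices and, given $F_b$, scan cost $O(\tau^2)$. By Lemma~\ref{lem:summary}, a snapshot occupies $O(N/\lambda)$ words and decides membership in each of $B_b,\ldots,B_t$ in time $g=\tau^{O(1)}\lambda^{O(\log\lambda)}$. It makes no use of earlier snapshots, and so this bound does not grow during the search.

The snapshot for $0$ is built from the source test. We advance by two operations, each of which discards the old snapshot after building the new one.

A {\em step\/} goes from $t$ to $t+1$. A vertex is in $B_{t+1}$ if and only if it or one of its predecessors is in $B_t$, which is tested in time $O(\tau g)$. We go through all vertices to count $F_{t+1}=B_{t+1}\setminus B_t$, and we store this set if the level is small. The new value of $b$ is either $t+1$ or the old one. In both cases, we have a test for the reachable vertices of $H_{t+1}$, and we apply Lemma~\ref{lem:summary}.

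A {\em jump\/} starts at a small level $t>0$, for which $F_t$ is stored. We continue ordinary BFS from $F_t$ and keep the newly found vertices, with their distances, in a search tree $W$. A vertex is new if it is neither in $B_t$ nor in $W$. We stop when level $L$ is completed or as soon as $|W|>N/\lambda$. In the latter case, called an {\em overflow}, the level under construction is deleted from $W$. Let $t'\ge t$ be the last completed level. It is small, $F_{t'}$ is known, and $B_{t'}=B_t\cup W$. Hence Lemma~\ref{lem:summary} gives the snapshot for $t'$. After an overflow, $t'<L$ and
\begin{equation}\label{eq:progress}
 |B_{t'+1}\setminus B_t|>N/\lambda.
\end{equation}

As long as the current level is less than $L$, we make a step and, if the level reached is small and less than $L$, a jump. After a jump from $t$ to $t'$, the next jump starts at level $t'+1$ or later. The sets in~\eqref{eq:progress} are therefore pairwise disjoint, and there are fewer than $\lambda$ overflows. A jump without an overflow ends the search, and so there are at most $\lambda$ jumps. Every step reaches a large level, is followed by a jump, or ends the search. Hence there are at most $2\lambda$ steps.

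Each of these $O(\lambda)$ operations takes time $O(N\tau g\log\lambda)$. At any moment, we store at most two snapshots, $O(N/\lambda)$ further vertices, and the $\lambda^{O(1)}$ words of working space of Lemma~\ref{lem:summary}. The snapshot for $L$ answers the queries.
\end{proof}

\end{document}
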